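# On the Counterfactual Stability of Controlled World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-conditioned JEPA with a Gaussian representation constraint recovers linear Gaussian dynamics at its global optimum, provided that a spectral margin and an action-excitation margin $\rho$ are positive. Near the optimum, its on-policy transition error is at most linear in the excess risk $\Delta$. This paper asks how accurate the model is under counterfactual actions when the predictor is trained perfectly and only the encoder is imperfect. We prove that the worst-case error is $\Delta^{\theta+o(1)}$ and determine $\theta$ for all non-degenerate linear Gaussian behavior and counterfactual policies. When feedback dominates exploration, $\theta=\rho$, so perfect training of the predictor adds nothing to a generic change-of-measure bound. The cause is that an encoder can merge a small set of states, after which the optimal predictor infers the state from the action. We also determine the exact exponents for Lipschitz and for injective encoders. Lipschitz regularity can help, but never does when there are fewer actions than state coordinates. Injectivity, or conditioning on the exploration noise, keeps the exponent bounded away from zero as $\rho\to0$.

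## 1 Introduction

A world model is trained on the actions of one policy and then queried by a planner on other actions. Its training loss is useful to the planner only if it controls the error on those queries.

Zhang et al. (2026) study this issue for Joint-Embedding Predictive Architectures (JEPAs) with linear Gaussian latent dynamics. They prove joint identifiability of the state and the transition, and give two results away from the optimum. The first bounds the *on-policy* error caused by an imperfect encoder. The second keeps the encoder exact and constructs an imperfect *predictor* with excess risk $\delta$ and counterfactual error $\delta/\rho$.

The remaining combination is an imperfect encoder, its optimal predictor, and counterfactual actions. It looks harmless, because the behavior policy has full support and the predictor is an exact conditional mean at every action. However, an encoder of small excess risk need not be injective. If two states share a code, the behavior action carries information about which one occurred. The optimal predictor uses this information, and therefore mistakes an unusual action for an unusual state.

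We determine the exact polynomial rate of this effect. The contributions are as follows.

- We prove matching upper and lower exponents for the counterfactual error of arbitrary, continuous, Lipschitz and injective encoders. Each exponent is given by an eigenvalue and a semidefinite program in two scalar variables.
- We characterize when the aliasing exponent falls to $\rho$, and compute it for the exploration policies of Zhang et al. For Lipschitz encoders with as many actions as state coordinates, it equals $1/(1+4(1-\rho)^2)$ and tends to $1/5$ as exploration vanishes.
- We extend the bounds to imperfect predictors, and show that conditioning on the exploration noise removes the aliasing penalty for every encoder.

## 2 Related Work

**Identifiability of latent prediction.** Klindt, LeCun, and Balestriero (2026) prove exact and approximate recovery of Gaussian latents by LeJEPA using Hermite expansions. Zhang et al. (2026), the closest work, extend this argument to controlled dynamics. Liu, Huang, and Shi (2026) study when action conditioning identifies causal mechanisms. We use the model of Zhang et al. and supply the missing counterfactual upper bound. Our lower bounds show that the amplification ratio can diverge as $\Delta\to0$ at fixed $\rho$, whereas their construction attains the constant $1/\rho$.

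**Confounding in world models.** Rezende et al. (2020) show that a model is confounded by information that the policy uses and the model lacks. They correct this with a backdoor variable, such as the intended action. That qualitative mechanism underlies our lower bound. State aliasing also obstructs counterfactual inference in JEPAs (Balestriero, LeCun, and Varaku 2026), and state aggregation can worsen coverage in offline evaluation (Jia et al. 2024). The sensitivity of posteriors to small changes of prior is studied by Owhadi, Scovel, and Sullivan (2015). Here the state is fully observable, and the question is how much confounding a given training loss permits.

**Prediction under distribution shift.** You et al. (2026) bound deployment error by training error times the supremum of the density ratio, and show that no such bound holds off the training support. Cui et al. (2026) bound planning regret through the largest risk over actions. In our setting the supports coincide, but the density ratio is generally unbounded. Hölder's inequality then gives a standard power-law bound (Mansour, Mohri, and Rostamizadeh 2009). We determine when optimality of the predictor improves that power, and by how much.

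## 3 Method

### 3.1 Problem Formulation

**World and action distributions.** States lie in $\mathbb R^d$ with $d\ge2$, and actions lie in $\mathbb R^m$. The observation map is invertible, so we absorb it into the encoder. Continuity and Lipschitz conditions refer to the resulting map from states to codes.

**Assumption 1 (Identifiable Gaussian world).** Under $P_\pi$,
$$z\sim\mathcal N(0,I_d),\qquad a\mid z\sim\mathcal N(Kz,\Sigma),\qquad z'=w+\xi,\qquad w:=Az+Ba,$$
where $A\neq0$. The noise $\xi\sim\mathcal N(0,N)$ is independent of $(z,a)$, with $N=I-R$ and $R=\operatorname{Cov}_\pi(w)$. Both margins are positive:
$$\gamma_{\rm rep}:=\lambda_{\min}(R)-\lambda_{\max}(R)^2>0,\qquad \rho:=\lambda_{\min}(\Sigma)>0 .$$

**Assumption 2 (Counterfactual policy).** Under $P_{\rm cf}$, $z\sim\mathcal N(0,I_d)$ and $a\mid z\sim\mathcal N(\tilde Kz,\tilde\Sigma)$ with $\tilde\Sigma\succ0$.

Write $S=\operatorname{Cov}_{\rm cf}(w)$. The assumptions imply $R,N,S\succ0$. We call the choice $\tilde K=K$, $\tilde\Sigma=I$ the *unit counterfactual*. It is the one analyzed by Zhang et al., and the explicit exponents quoted above refer to it.

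**Learner.** A Borel encoder $h:\mathbb R^d\to\mathbb R^d$ is *admissible* if $h(z)\sim\mathcal N(0,I_d)$. Its optimal predictor and excess risk are
$$F_h^\star(y,a)=\mathbb E_\pi[h(z')\mid h(z)=y,a],\qquad \Delta_{\rm enc}(h)=\mathbb E_\pi\|h(z')-F_h^\star(h(z),a)\|^2-\operatorname{tr}N .$$
Let $Q_h\in O(d)$ be any minimizer of $\mathbb E\|h(z)-Qz\|^2$. The counterfactual error is
$$\mathcal E_{\rm cf}(h,F)=\mathbb E_{\rm cf}\|F(h(z),a)-Q_h(Az+Ba)\|^2 .$$
The laws $P_\pi$ and $P_{\rm cf}$ have the same null sets, so the version of $F_h^\star$ is irrelevant. For a class $\mathcal C$ of admissible encoders, define
$$\omega_{\mathcal C}(\Delta)=\sup\{\mathcal E_{\rm cf}(h,F_h^\star):h\in\mathcal C,\ \Delta_{\rm enc}(h)\le\Delta\}.$$
We consider all encoders (all), continuous encoders (cont), encoders with Lipschitz constant at most $\log^2(1/\Delta)$ (lip), and injective encoders (inj).

### 3.2 Counterfactual Stability of Controlled World Models

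**Target exponent.** An imperfect encoder distorts the prediction target $h(z')$. This effect is governed by
$$\tau=\min\left\{1,\ \frac1{\lambda_{\max}(S+N/2)}\right\}.$$

**Aliasing exponents.** Define the quadratic forms
$$U(z)=\tfrac12\|z\|^2,\qquad \ell(z,a)=\tfrac12(a-Kz)^\top\Sigma^{-1}(a-Kz),\qquad p=U+\ell,\qquad q=U+\tilde\ell,$$
where $\tilde\ell$ is $\ell$ with $(\tilde K,\tilde\Sigma)$ in place of $(K,\Sigma)$. Set
$$\Psi(z,\hat z,a)=q(z,a)+\big[1+\ell(\hat z,a)-p(z,a)\big]_+,$$
$$\alpha=\min_{U(\hat z)\le1}\Psi,\qquad \alpha_{\rm lip}=\min_{U(\hat z)=1}\Psi ,$$
with $z$ and $a$ unconstrained. Lemma 2 expresses both minima as semidefinite programs.

**Theorem 1 (Exact stability exponents).** *Under Assumptions 1–2, as $\Delta\to0$,*
$$\omega_{\mathcal C}(\Delta)=\Delta^{\theta_{\mathcal C}+o(1)},$$
*where*
$$\theta_{\rm all}=\theta_{\rm cont}=\min\{\tau,\alpha\},\qquad \theta_{\rm lip}=\min\{\tau,\alpha_{\rm lip}\},\qquad \theta_{\rm inj}=\tau .$$

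To interpret $\Psi$, put $T^2=\log(1/\Delta)$. The encoder can afford to misplace a mass $\Delta$, and that much mass is available near $T\hat z$ when $U(\hat z)\le1$. Suppose it gives this mass the codes of states near $Tz$. At the action $Ta$, the misplaced states have weight $\Delta^{1+\ell(\hat z,a)}$ and the correct states have weight $\Delta^{p(z,a)}$. If the first weight is smaller, the misplaced states can still dominate a proportionally smaller set of codes. The counterfactual policy visits the affected queries with probability $\Delta^{\Psi}$.

A Lipschitz encoder must move a whole neighborhood of $T\hat z$ at once. This replaces $U(\hat z)\le1$ by $U(\hat z)=1$.

**Proof sketch.** Draw $\hat z$ from the posterior of the state given its code and the action. The error splits into a Gaussian smoothing of the encoder error and a term controlled by $\hat z-z$. Both $(z,a)$ and $(\hat z,a)$ have the behavior law, so a three-factor Hölder inequality bounds the second term. Convexity of the joint range of three quadratic forms shows that the best Hölder weights give exactly $\alpha$. A localized flow and a measure-preserving fold give the lower bounds. Appendix A contains the full proof.

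### 3.3 Dependence on Action Excitation

Let $\theta_0=\min_{(z,a)\ne0}q/p$. This is the exponent that change of measure alone provides (see Corollary 1).

**Theorem 2 (Evaluation of the exponents).** *Under Assumptions 1–2:*

*(a) We have $\theta_0\le\alpha\le\alpha_{\rm lip}\le1$ and $\theta_0\le\tau$. If $\ker K\ne\{0\}$, in particular if $m<d$, then $\alpha_{\rm lip}=\alpha$.*

*(b) For the unit counterfactual with $\rho<1$, we have $\theta_0=\rho$ and $\tau\ge1/(1+\|B\|_{\rm op}^2)$. Moreover, $\alpha=\rho$ if and only if there is an $x$ with $\|x\|^2\le1/\rho$ such that $Kx$ is a unit eigenvector of $\Sigma$ with eigenvalue $\rho$.*

*(c) Suppose in addition that $\Sigma=\rho I_m$ and $K=\sqrt{1-\rho}\,K_0$ with $K_0K_0^\top=I_m$. Then*
$$\alpha=\begin{cases}\rho,&\rho\le\frac12,\\[2pt] \dfrac1{1+4(1-\rho)^2},&\rho\ge\frac12,\end{cases}\qquad\quad \alpha_{\rm lip}=\begin{cases}\dfrac1{1+4(1-\rho)^2},&m=d,\\[6pt] \alpha,&m<d.\end{cases}$$

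The condition in (b) holds whenever $KK^\top\succeq\rho I$, that is, whenever feedback dominates the weakest exploration. Certifying a counterfactual error $\varepsilon$ then requires excess risk $\varepsilon^{1/\rho+o(1)}$, even with a perfect predictor. For injective encoders, the exponent has a lower bound that does not involve $\rho$.

**Proof sketch.** Parts (a) and (b) follow from $q\ge\theta_0p$ and its equality case. In (c), the extremal $\hat z$ is the reflection of $z$ about $\mathbb E_\pi[z\mid a]$, and a sum-of-squares identity proves optimality. See Appendix B.

### 3.4 Imperfect Predictors and Residual Conditioning

Write $\Delta_{\rm pred}=\mathbb E_\pi\|F(h(z),a)-F_h^\star(h(z),a)\|^2$. Fix a sufficiently large $M_0$ and consider predictors with $\mathbb E_\pi\exp(\|F(h(z),a)\|/M_0)\le2$. This includes $F_h^\star$ and predictors obeying a fixed linear growth bound.

**Corollary 1 (Joint error bound).** *If $h\in\mathcal C$, $\Delta_{\rm enc}\le\Delta$ and $\Delta_{\rm pred}\le\delta$, then, uniformly as $\Delta,\delta\to0$,*
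$$\mathcal E_{\rm cf}(h,F)\le\Delta^{\theta_{\mathcal C}-o(1)}+\delta^{\theta_0-o(1)} .$$
*Neither exponent can be increased.*

Aliasing is harmful because the action depends on the state. The exploration noise does not, which suggests a correction in the spirit of Rezende et al. (2020).

**Corollary 2 (Residual conditioning).** *Suppose that the predictor receives $a-Kz$ in place of $a$, in both training and evaluation. Then the optimal risk and both margins are unchanged, and $\omega_{\mathcal C}(\Delta)=\Delta^{\tau+o(1)}$ for all four classes.*

This requires logging the exploration noise and expressing candidate actions as offsets from the behavior policy's mean. It places no further restriction on the encoder.

## 4 Evaluation on a Benchmark System

We evaluate the formulas on the two-dimensional coverage sweep of Zhang et al., using the unit counterfactual. These are analytic worst-case values, and no networks are trained.

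In that system $\rho=\sigma^2$, $\|B\|_{\rm op}^2=0.3$ and $R=2(1+\sqrt{1-\sigma^2}\cos85^\circ)BB^\top$. Since $S=R+(1-\sigma^2)BB^\top$,
$$\lambda_{\max}(S+N/2)=0.5+0.3\big(2-\sigma^2+\sqrt{1-\sigma^2}\cos85^\circ\big).$$

| $\sigma$ | All or continuous | Lipschitz | Injective, or residual conditioning |
|---|---|---|---|
| 0.2 | 0.040 | 0.213 | 0.898 |
| 0.4 | 0.160 | 0.262 | 0.929 |
| 0.6 | 0.360 | 0.379 | 0.987 |
| 0.8 | 0.659 | 0.659 | 1 |
| 1.0 | 1 | 1 | 1 |

Both identifiability margins are positive in every row. At $\sigma=0.2$, the same excess risk nevertheless certifies an error of about $\Delta^{0.9}$ for an injective encoder and only $\Delta^{0.04}$ for a continuous one.

## 5 Conclusion

This paper determines the counterfactual accuracy that a small JEPA excess risk guarantees in a linear Gaussian world. Weak excitation can lower the exponent of the guarantee even when the predictor is exact, because the action resolves states that the encoder has merged. Injectivity and residual conditioning remove this penalty, while Lipschitz regularity can reduce it only if the feedback matrix is injective.

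The results are worst-case population statements, and the $o(1)$ terms depend on the system. They do not show that gradient training produces the extremal encoders. The Lipschitz lower bound uses constants of order $\log(1/\Delta)$, so for a fixed Lipschitz constant the aliasing bound is proved but not shown to be sharp.

## Appendix A. Proof of Theorem 1

Constants may depend on the system and the two policies, but not on $h$. Let $\varphi$, $\varphi_d$ and $\varphi_N$ be the densities of $\mathcal N(0,1)$, $\mathcal N(0,I_d)$ and $\mathcal N(0,N)$. Write
$$r(z)=h(z)-z,\qquad \bar r(w)=\mathbb E\,r(w+\xi),\qquad G(z,a)=\mathbb E[h(z')\mid z,a]=w+\bar r(w).$$

### A.1 Preliminary Lemmas

**Lemma 1 (Excess risk and encoder error).** *Every admissible $h$ satisfies*
$$\tfrac12\gamma_{\rm rep}\,\mathbb E\|h(z)-Q_hz\|^2\le\Delta_{\rm enc}(h)\le(1+\|A\|_{\rm op})^2\,\mathbb E\|r(z)\|^2 .$$

*Proof.* The first inequality is the argument of Zhang et al. Let $L_1z$ be the linear Hermite component of $h$, and let $t=d-\|L_1\|_F^2$ be the remaining energy. Admissibility gives $L_1^\top L_1\preceq I$. By Jensen's inequality and Mehler's formula,
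$$\mathbb E_\pi\|F_h^\star\|^2\le\mathbb E_\pi\|G\|^2\le\operatorname{tr}(L_1RL_1^\top)+\lambda_{\max}(R)^2t\le\operatorname{tr}R-\gamma_{\rm rep}t .$$
Hence $\Delta_{\rm enc}\ge\gamma_{\rm rep}t$. If $s_i\le1$ are the singular values of $L_1$ and $Q$ is its orthogonal polar factor, then $\mathbb E\|h(z)-Qz\|^2=t+\sum_i(1-s_i)^2\le2t$.

For the second inequality, use the predictor $Ay+Ba$. Its risk is
$$\operatorname{tr}N+2\,\mathbb E[\xi^\top r(z')]+\mathbb E\|r(z')-Ar(z)\|^2 .$$
We have $\mathbb E[\xi\mid z']=Nz'$, and admissibility gives $\mathbb E[zr^\top+rz^\top]=-\mathbb E[rr^\top]$. The middle term therefore equals $-\operatorname{tr}(N\,\mathbb E[rr^\top])\le0$. The triangle inequality bounds the last term. ∎

Call $(u,\theta)$ a *certificate* if $0\le u\le1$ and
$$q(z,a)+u\big(p(\hat z,a)-p(z,a)\big)\ge\theta\,U(\hat z)\qquad\text{for all }z,\hat z,a. \tag{1}$$
This is a linear matrix inequality in $(u,\theta)$.

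**Lemma 2 (Duality).** *The largest $\theta$ among certificates is $\alpha_{\rm lip}$. The largest $\theta$ among certificates with $\theta\le u$ is $\alpha$.*

*Proof.* Since $[x]_+\ge ux$, a certificate gives $\Psi\ge\theta U(\hat z)+u(1-U(\hat z))$. This is at least $\theta$ if $U(\hat z)=1$, or if $U(\hat z)\le1$ and $u\ge\theta$.

For the converse we use a theorem of Polyak (1998, Theorem 2.1): if three real quadratic forms on $\mathbb R^n$, $n\ge3$, have a positive definite linear combination, then their joint range is a convex cone. Apply it on $\mathbb R^{2d+m}$ to
$$f_1=q(z,a),\qquad f_2=q(z,a)+\ell(\hat z,a)-p(z,a),\qquad f_3=U(\hat z).$$
Here $f_1+f_3$ is positive definite and $\Psi=\max\{f_1,f_2+1\}$.

For $\theta=\alpha$, the cone misses the convex set $\{x_1<\theta,\ x_2<\theta-1,\ x_3\le1\}$. For $\theta=\alpha_{\rm lip}$, it misses the same set with $x_3=1$. Separation gives $c\ne0$ with
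$$c_1,c_2\ge0,\qquad \textstyle\sum_ic_if_i\ge0,\qquad (c_1+c_2)\theta-c_2+c_3\le0,$$
and with $c_3\ge0$ in the first case. If $c_1=c_2=0$, these conditions force $c_3=0$. We may thus normalize $c_1+c_2=1$. With $u=c_2$ we get $c_3\le u-\theta$, which yields (1), and also $u\ge\theta$ in the first case. ∎

**Posterior resampling.** Extend both $P_\pi$ and $P_{\rm cf}$ by drawing $\hat z$ from the $P_\pi$-conditional law of the state given $(h(z),a)$. Three facts follow directly:

- $h(\hat z)=h(z)$ almost surely.
- Under $P_\pi$, the pair $(\hat z,a)$ has the same law as $(z,a)$.
- The density of the extended $P_{\rm cf}$ with respect to the extended $P_\pi$ is a constant times $e^{p(z,a)-q(z,a)}$.

The tower property gives
$$F_h^\star(h(z),a)-w=\bar r(w)+D(z,a),\qquad D(z,a):=\mathbb E[G(\hat z,a)-G(z,a)\mid z,a]. \tag{2}$$
If $h$ is injective, then $D=0$.

### A.2 Upper Bounds

Replacing $h$ by $Q_h^\top h$, we may assume $Q_h=I$. Lemma 1 then gives $\mathbb E\|r(z)\|^2\le\epsilon:=2\Delta/\gamma_{\rm rep}$.

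**Lemma 3 (Target error).** $\mathbb E_{\rm cf}\|\bar r(w)\|^2\le\epsilon^{\tau-o(1)}$.

*Proof.* Fix a real $n>2/\tau$ with conjugate exponent $n'$, and put $Z_w(x)=\varphi_N(x-w)/\varphi_d(x)$. Hölder's inequality and completion of the square give
$$\|\bar r(w)\|\le\|r\|_{L^n(\varphi_d)}\|Z_w\|_{L^{n'}(\varphi_d)}=C_n\|r\|_{L^n(\varphi_d)}\exp\big(\tfrac12w^\top(nI-N)^{-1}w\big).$$
The exponential is square integrable under $\mathcal N(0,S)$, because $2S\prec nI-N$. Also, $\|r(z)\|\le\|h(z)\|+\|z\|$ has Gaussian tails uniformly in $h$. Truncation at a multiple of $\sqrt{\log(1/\epsilon)}$ therefore gives $\mathbb E\|r\|^n\le\epsilon^{1-o(1)}$. Hence $\mathbb E_{\rm cf}\|\bar r\|^2\le\epsilon^{2/n-o(1)}$, and we let $n\downarrow2/\tau$. ∎

**Lemma 4 (Aliasing error).** *We have $\mathbb E_{\rm cf}\|D\|^2\le\epsilon^{\alpha-o(1)}$. In the Lipschitz class, $\mathbb E_{\rm cf}\|D\|^2\le\epsilon^{\alpha_{\rm lip}-o(1)}$.*

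*Proof.* Both exponents lie in $[0,1]$, since $\Psi\ge0$, and $\Psi=1$ when $z=\hat z$, $U(z)=1$ and $a=\tilde Kz$.

*Reduction to a bounded region.* The entropy inequality and admissibility give
$$\tfrac14\mathbb E\|h(w+\xi)\|^2\le\mathrm{KL}\big(\mathcal N(w,N)\,\|\,\mathcal N(0,I)\big)+\log\mathbb E\,e^{\|h(z)\|^2/4}\le C(1+\|w\|^2).$$
The derivative of $w\mapsto\mathbb E\,h(w+\xi)$ is $\mathbb E[h(w+\xi)\xi^\top]N^{-1}$, so its norm is at most $C(1+\|w\|)$. With $W=1+\|z\|+\|\hat z\|+\|a\|$, Jensen's inequality gives
$$\mathbb E_{\rm cf}\|D\|^2\le C\,\mathbb E_{\rm cf}\big[W^2\|\hat z-z\|^2\big].$$

Under $P_\pi$, $W$ has Gaussian tails uniformly in $h$, and $dP_{\rm cf}/dP_\pi\in L^{1+c}(P_\pi)$ for some $c>0$. By Hölder's inequality, $\mathbb E_{\rm cf}[W^4\mathbf 1_{W>L}]\le\epsilon$ for $L=C_0\sqrt{\log(1/\epsilon)}$ with $C_0$ large.

Let $\Omega=\{W\le L\}$ and $\chi=\min\{\|r(\hat z)\|^2,L^2\}$. Since $\hat z-z=r(z)-r(\hat z)$, on $\Omega$ we have $\|\hat z-z\|^2\le2\|r(z)\|^2+2\chi$. The state $z$ is standard Gaussian under $P_{\rm cf}$, so
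$$\mathbb E_{\rm cf}\|D\|^2\le CL^2\big(\epsilon+\mathbb E_{\rm cf}[\chi\mathbf 1_\Omega]\big).$$
Both $(z,a)$ and $(\hat z,a)$ have density proportional to $e^{-p}$ under $P_\pi$. Therefore
$$\mathbb E_\pi\big[(e^{p(z,a)}+e^{p(\hat z,a)})\mathbf 1_\Omega\big]\le CL^{d+m},\qquad \mathbb E_\pi\big[e^{\ell(\hat z,a)}\chi\mathbf 1_\Omega\big]\le CL^m\epsilon. \tag{3}$$

*General encoders.* Take a certificate $(u,\alpha)$ with $u\ge\alpha$. Inequality (1) reads
$$p(z,a)-q(z,a)\le(1-u)\,p(z,a)+(u-\alpha)\,p(\hat z,a)+\alpha\,\ell(\hat z,a).$$
The three weights are nonnegative and sum to one. Hölder's inequality, (3) and $\chi\le L^2$ give $\mathbb E_{\rm cf}[\chi\mathbf 1_\Omega]\le CL^{d+m+2}\epsilon^\alpha$.

*Lipschitz encoders.* Let $\Lambda=\log^2(1/\Delta)$, so that $r$ is $2\Lambda$-Lipschitz. Suppose $\|x\|\le L$ and $\|r(x)\|>1/L$. On the ball of radius $1/(4\Lambda L)$ about $x$, we have $\|r\|\ge1/(2L)$ and $\varphi_d\ge ce^{-U(x)}$. Consequently
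$$e^{-U(x)}\le CL^{d+2}\Lambda^d\epsilon=\epsilon^{1-o(1)}. \tag{4}$$
Cover $\Omega$ by three events.

1. The event $\|r(z)\|>1/L$ has $P_{\rm cf}$-probability at most $L^2\epsilon$.
2. On $\Omega\cap\{\|r(\hat z)\|>1/L\}$, a certificate $(u,\alpha_{\rm lip})$ and (4) bound the density ratio by $\epsilon^{\alpha_{\rm lip}-o(1)}e^{(1-u)p(z,a)+up(\hat z,a)}$. By Hölder's inequality and (3), this event has $P_{\rm cf}$-probability at most $\epsilon^{\alpha_{\rm lip}-o(1)}$.
3. On the rest of $\Omega$, we have $\|\hat z-z\|\le2/L$, so $p(z,a)-q(z,a)\le\ell(z,a)\le\ell(\hat z,a)+C$. By (3), this event contributes at most $CL^m\epsilon$ to $\mathbb E_{\rm cf}[\chi\mathbf 1_\Omega]$.

Using $\chi\le L^2$ on the first two events completes the proof. ∎

### A.3 Lower Bounds

For the encoders below, $Q_h$ need not equal $I$. Its minimality and the triangle inequality give
$$\|Q_h-I\|_F\le2\,(\mathbb E\|r(z)\|^2)^{1/2}. \tag{5}$$

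**Lemma 5 (Localized flow).** *Admissible smooth diffeomorphisms with Lipschitz constant at most 2 attain $\Delta_{\rm enc}\le\Delta$ and $\mathcal E_{\rm cf}(h,F_h^\star)\ge\Delta^{\tau+o(1)}$.*

*Proof.* Let $\lambda=\lambda_{\max}(S+N/2)$, and take a corresponding unit eigenvector $b$ as the first coordinate vector. Fix a smooth nonzero $\psi\ge0$ supported in the unit ball. Define
$$\psi_T(x)=\psi(T(x-Tb)),\qquad v=\varphi_d^{-1}\,(\partial_2,-\partial_1,0,\dots,0)(\varphi_d\psi_T).$$
Since $\operatorname{div}(\varphi_dv)=0$, the time-$t$ flow $h$ of $v$ is an admissible diffeomorphism. In particular, $D=0$.

Suppose $\lambda\le1$, so that $\tau=1$. Fix $T=1$ and let $t\to0$. Then $\Delta_{\rm enc}=O(t^2)$ by Lemma 1, and $\bar r=t\bar v+O(t^2)$ uniformly, where $\bar v=v*\varphi_N$. The function $\bar v$ is bounded and continuous, and it is nonzero because Gaussian convolution is injective. It therefore has positive distance from the linear maps in $L^2(\mathcal N(0,S))$. By (2), $\mathcal E_{\rm cf}\ge ct^2$.

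Suppose $\lambda>1$. Let $T\to\infty$ and $t=T^{-3}$. We have $\|v\|\le CT$ and $\|\nabla v\|\le CT^2$, so $h$ is eventually 2-Lipschitz and $\|r-tv\|\le Ct$. Both $r$ and $v$ vanish outside the ball $\mathcal B$ of radius $1/T$ about $Tb$. Thus $\mathbb E\|r\|^2\le e^{-T^2/2}$ for large $T$.

Put $w_T=TSb/\lambda$, so that $Tb-w_T=TNb/(2\lambda)$. Integration by parts gives
$$\bar v_2(w)=\int\psi_T(x)\,\varphi_N(x-w)\;b^\top\big(x-N^{-1}(x-w)\big)\,dx .$$
For $x\in\mathcal B$ and $\|w-w_T\|\le1/T$, the last factor is $T(1-\frac1{2\lambda})+O(1)$. In the same range, $\varphi_N(x-w)$ is within constant factors of $\exp(-T^2b^\top Nb/(8\lambda^2))$. Hence
$$\bar r_2(w)\ge tT^{-d}(cT-C)\exp\big(-T^2b^\top Nb/(8\lambda^2)\big).$$
These values of $w$ have $P_{\rm cf}$-probability at least $cT^{-d}\exp(-T^2b^\top Sb/(2\lambda^2))$. Since $b^\top(S+N/2)b=\lambda$,
$$\mathbb E_{\rm cf}\|\bar r\|^2\ge T^{-C}e^{-T^2/(2\lambda)} .$$
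The alignment error (5) is negligible because $\lambda>1$. By Lemma 1, we can choose $T^2=(2+o(1))\log(1/\Delta)$ with $\Delta_{\rm enc}\le\Delta$. ∎

**Lemma 6 (Measure-preserving fold).** *If $\alpha<\theta<1$, continuous admissible encoders attain $\Delta_{\rm enc}\le\Delta$ and $\mathcal E_{\rm cf}(h,F_h^\star)\ge\Delta^{\theta+o(1)}$. If $\alpha_{\rm lip}<\theta<1$, they can be chosen with Lipschitz constant $O(\log(1/\Delta))$.*

*Proof.* Choose $(z_0,z_1,a_0)$ with $\Psi(z_0,z_1,a_0)<\theta$ and $U(z_1)\le1$. In the second case, take $U(z_1)=1$. Since $A\ne0$, a small change of $z_0$ ensures $A(z_1-z_0)\ne0$. With $H=\theta-\tilde\ell(z_0,a_0)$, the inequality $\Psi<\theta$ gives
$$U(z_0)<H<1,\qquad 1+\ell(z_1,a_0)<H+\ell(z_0,a_0). \tag{6}$$

*Construction.* Let $b$ be the unit vector along $z_1-z_0$. Write $z_i=s_ib+\zeta_0$ with $\zeta_0\perp b$ and $s_0<s_1$. For large $T$, set
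$$J=[Ts_0,Ts_1],\qquad J_0=\big[Ts_0,\ Ts_0+e^{-(H-U(z_0))T^2}\big],$$
$$\kappa=T^{-1}e^{-(1-U(\zeta_0))T^2},\qquad \beta=\frac\kappa2\left(\frac{\mathbf 1_J}{|J|}+\frac{\mathbf 1_{J_0}}{|J_0|}\right).$$
Since $s_i^2/2=U(z_i)-U(\zeta_0)\le1-U(\zeta_0)$,
$$\kappa\le CT^{-1}\min_J\varphi,\qquad \beta/\varphi=e^{-(1-H+o(1))T^2}\ \text{ on }J_0. \tag{7}$$
In particular, $\beta\le\varphi/2$ for large $T$.

For $s\in J$, let $M(s)=\int_s^{Ts_1}\varphi$ and $V(s)=\int_s^{Ts_1}\beta$. For $0\le k\le\kappa$, let $M_k=M-\min\{V,k\}$. All three functions are strictly decreasing. Define $f_k$ to be the identity outside $J$, and on $J$ put
$$f_k(s)=\begin{cases}M_k^{-1}\big(M(s)-k\big),&M(s)\ge k\quad\text{(main branch)},\\ V^{-1}\big(k-|2M(s)-k|\big),&M(s)\le k\quad\text{(fold)}.\end{cases}$$
The formulas agree when $M(s)=k$, both endpoints of $J$ are fixed, and $f_0$ is the identity.

The main branch pushes $\varphi$ to $\varphi-\beta\mathbf 1_{V<k}$ on $J$. The fold pushes $\varphi$ to $\beta\mathbf 1_{V<k}$, because the tent map preserves Lebesgue measure on $[0,k]$. Thus $f_k$ preserves $\mathcal N(0,1)$. For $\zeta\perp b$, define
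$$h(sb+\zeta)=f_{k(\zeta)}(s)\,b+\zeta,\qquad k(\zeta)=\kappa\min\{1,[2-\|\zeta-T\zeta_0\|]_+\}.$$
This encoder is admissible by Fubini's theorem.

*Regularity.* On the main branch, $M(s)-M(f_k(s))=[k-V(f_k(s))]_+\in[0,\kappa]$. By (7), this gives $0\le f_k(s)-s\le C/T$. Also by (7), the domain of the fold lies within $C/T$ of $Ts_1$.

We have $|M_k'|\ge\varphi/2$ and $|V'|\ge\kappa/(2|J|)$. So $f_k(s)$ is jointly Lipschitz in $(s,k)$, and almost everywhere
$$|\partial_sf|\le\frac{2\varphi(s)}{\varphi(f)}\le C,\qquad \kappa|\partial_kf|\le\frac{2\kappa}{\varphi(f)}\le C\qquad\text{on the main branch},$$
$$|\partial_sf|\le\frac{4|J|\varphi(s)}\kappa,\qquad \kappa|\partial_kf|\le4|J|\qquad\text{on the fold}.$$
Hence $h$ is continuous. If $U(z_1)=1$, then $\varphi(s)\le CT\kappa$ on the fold, and the Lipschitz constant of $h$ is $O(T^2)$.

*Excess risk.* The displacement $f_k(s)-s$ has mean zero and is nonnegative off the fold. The fold has mass at most $\kappa$, so $\int|f_k(s)-s|\varphi(s)\,ds\le2\kappa|J|$. The set $\{k(\zeta)>0\}$ has Gaussian measure $e^{-(U(\zeta_0)+o(1))T^2}$, and $\|r\|\le|J|$. Therefore
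$$\mathbb E\|r\|^2\le e^{-(1-o(1))T^2}.$$
By Lemma 1, we can choose $T^2=(1+o(1))\log(1/\Delta)$ with $\Delta_{\rm enc}\le\Delta$.

On each line, both the main branch and the fold contribute at most $|J|\cdot C/T=O(1)$ to the Lebesgue integral of $\|r\|$. The set $\{k(\zeta)>0\}$ has bounded volume. Thus $\sup_w\|\bar r(w)\|\le C\int\|r(x)\|\,dx=O(1)$.

*Counterfactual error.* Let $\mathcal A$ be the event that $\|\zeta-T\zeta_0\|\le1$, that $s$ lies on the main branch with $f_\kappa(s)\in J_0$, and that $\|a-Ta_0\|\le1$. The conditions on the state have probability $e^{-(H+o(1))T^2}$ and imply $z=Tz_0+O(1)$. Hence
$$P_{\rm cf}(\mathcal A)=e^{-(H+\tilde\ell(z_0,a_0)+o(1))T^2}=\Delta^{\theta+o(1)}.$$

Almost surely on $\mathcal A$, the code $h(z)$ has three preimages: $z$ itself and two points of the fold, both at $Tz_1+O(1)$. Given the code alone, the odds of the fold are $\beta/(\varphi-\beta)$, evaluated at $f_\kappa(s)$. By (7) and Bayes' rule, its odds given the action as well are
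$$\exp\big((H-1+\ell(z_0,a_0)-\ell(z_1,a_0)+o(1))\,T^2\big).$$
These odds tend to infinity uniformly on $\mathcal A$, by (6). Equations (2) and (5), together with $\bar r=O(1)$, now give
$$F_h^\star(h(z),a)-Q_hw=TA(z_1-z_0)+o(T)\qquad\text{on }\mathcal A .$$
Therefore $\mathcal E_{\rm cf}(h,F_h^\star)\ge P_{\rm cf}(\mathcal A)$ for large $T$. ∎

*Proof of Theorem 1.* Equation (2) and Lemmas 3–4 give all the upper bounds. Lemma 5 gives $\omega_{\mathcal C}(\Delta)\ge\Delta^{\tau+o(1)}$ in every class. If $\alpha<\tau$ or $\alpha_{\rm lip}<\tau$, apply Lemma 6 and let $\theta$ decrease to that exponent. ∎

## Appendix B. Proof of Theorem 2

*(a)* The pair $(\theta_0,\theta_0)$ is a certificate. Indeed, $\theta_0\le1$, as is seen at $a=\tilde Kz$, and (1) reduces to $q-\theta_0p+\theta_0\ell(\hat z,a)\ge0$. Thus $\theta_0\le\alpha\le\alpha_{\rm lip}$, and $\alpha_{\rm lip}\le1$ was shown in Lemma 4.

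Inverting $q\ge\theta_0p$ gives $S\preceq R/\theta_0$. Hence $S+N/2\preceq I/\theta_0$ and $\tau\ge\theta_0$.

Finally, $\Psi$ depends on $\hat z$ only through $K\hat z$. If $\ker K\ne\{0\}$, any $\hat z$ with $U(\hat z)\le1$ can be moved along the kernel until $U(\hat z)=1$.

*(b)* We have $S=R+B(I-\Sigma)B^\top$, so $S+N/2\preceq I+BB^\top$. This gives the bound on $\tau$.

With $t=a-Kz$, we have $2q=\|z\|^2+\|t\|^2$ and $2p=\|z\|^2+t^\top\Sigma^{-1}t$. Thus $q\ge\rho p$, with equality exactly when $z=0$ and $\Sigma a=\rho a$. In particular, $\theta_0=\rho$.

Put $X=1+\ell(\hat z,a)-p(z,a)$. Then
$$\Psi-\rho=(q-\rho p)+\rho\,\ell(\hat z,a)+([X]_+-\rho X).$$
All three terms are nonnegative. They vanish together exactly when $z=0$, $a=K\hat z$, $\Sigma a=\rho a$ and $\|a\|^2=2\rho$. The minimum defining $\alpha$ is attained, because $q$ is positive definite and $\hat z$ ranges over a compact set. Setting $x=\hat z/\sqrt{2\rho}$ gives the criterion.

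*(c)* By (b), $\alpha=\rho$ exactly when $1/(1-\rho)\le1/\rho$, that is, when $\rho\le1/2$.

Suppose first that $m=d$, and rotate the state so that $K_0=I$. Put
$$k=\sqrt{1-\rho},\qquad \theta_*=\frac1{1+4(1-\rho)^2},\qquad c_\rho=2-3\rho+2\rho^2,\qquad u=\frac\rho{c_\rho}.$$
With $t=a-kz$, introduce the coordinates
$$z^\circ=2ka-z=(1-2\rho)z+2kt,\qquad y=2kz-(1-2\rho)t,\qquad x=\hat z-z^\circ .$$
Direct expansion gives
$$2q=\theta_*\big(\|z^\circ\|^2+\|y\|^2\big),\qquad 2p(z,a)=\|a\|^2+\frac{\|z-ka\|^2}\rho,\qquad ka-z=\theta_*(c_\rho z^\circ-ky).$$
At $x=y=0$ and $U(\hat z)=1$, we have $p(\hat z,a)=p(z,a)$, so $\Psi=\theta_*$. Hence $\alpha\le\alpha_{\rm lip}\le\theta_*$.

The same identities give
$$\begin{aligned}2\big[q+u(p(\hat z,a)-p(z,a))-\theta_*U(\hat z)\big]&=\theta_*\|y\|^2-\frac{2\theta_*k}{c_\rho}\,x^\top y+\Big(\frac1{c_\rho}-\theta_*\Big)\|x\|^2\\&=\theta_*\Big\|y-\frac{kx}{c_\rho}\Big\|^2+\frac{(1-\rho)^2}{c_\rho^2}\|x\|^2\ \ge0 .\end{aligned}$$
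Moreover,
$$1-u=\frac{2(1-\rho)^2}{c_\rho}\ge0,\qquad u-\theta_*=\frac{2\theta_*(2\rho-1)(1-\rho)^2}{c_\rho}.$$
So $(u,\theta_*)$ is a certificate, and $u\ge\theta_*$ when $\rho\ge1/2$. Lemma 2 proves both formulas for $m=d$.

If $m<d$, the point with $\Psi=\theta_*$ remains available. The components $z_\perp,\hat z_\perp$ in $\ker K_0$ add $(1-u)U(z_\perp)+(u-\theta_*)U(\hat z_\perp)$ to the bracket above. This is nonnegative for $\rho\ge1/2$, so $\alpha=\theta_*$ in that range. Part (a) gives $\alpha_{\rm lip}=\alpha$. ∎

## Appendix C. Proofs of the Corollaries

*Proof of Corollary 1.* Let $Y=\|F(h(z),a)-F_h^\star(h(z),a)\|$. Under $P_\pi$, the variable $Y$ has uniform exponential tails and $\mathbb E_\pi Y^2\le\delta$. By truncation, $\mathbb E_\pi Y^{2/\theta}\le\delta^{1-o(1)}$ for each fixed $\theta\in(0,\theta_0)$.

Since $q-\theta p$ is positive definite, $dP_{\rm cf}/dP_\pi\in L^{1/(1-\theta)}(P_\pi)$. Hölder's inequality gives $\mathbb E_{\rm cf}Y^2\le\delta^{\theta-o(1)}$. Let $\theta\uparrow\theta_0$ and combine this with Theorem 1.

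The first exponent is sharp by Theorem 1, with $F=F_h^\star$. For the second, take $h=\mathrm{id}$ and a point $(z_0,a_0)$ with $p=1$ and $q=\theta_0$. Add to $Ay+Ba$ a fixed smooth bump translated to $T(z_0,a_0)$. Then $\Delta_{\rm pred}=e^{-(1+o(1))T^2}$ and $\mathcal E_{\rm cf}=e^{-(\theta_0+o(1))T^2}$. ∎

*Proof of Corollary 2.* Using $a-Kz$ as the action replaces $(A,K,\tilde K)$ by $(A+BK,\,0,\,\tilde K-K)$. It leaves $R$, $N$, $S$ and $\Sigma$ unchanged. Now $\ell$ does not depend on the state, so (1) with $u=\theta=1$ reduces to $\tilde\ell\ge0$. Hence $\alpha=\alpha_{\rm lip}=1$. Lemmas 3–5, which do not use $A\ne0$, give the exponent $\tau$ in every class. ∎
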